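# Two Kinds of Factors Suffice: A Representation Theorem for High-dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two factor models compete in the analysis of high-dimensional functional time series. One has functional factors and scalar loadings, and the other has scalar factors and functional loadings. We prove that, in a precise sense, there is no third kind of factor. Integrate every curve against one Brownian path. The resulting scalar panel has finitely many diverging eigenvalues if and only if the functional panel is the sum of a component of each kind and an idiosyncratic term. If the scalar panel has $r$ factors, then $r$ factors of each kind suffice, and if $r=1$, one of the two models holds on its own. No assumption is made on smoothness, factor strength or distribution. The irreducible representation is unique and can be read from eigenvalues: with $r_1$ functional and $r_2$ scalar factors, $d\ge r_2$ Brownian paths produce exactly $r_1d+r_2$ diverging eigenvalues. We prove corresponding representation theorems for the generalized dynamic factor model and for the factor model with white noise. We also show that three eigenanalyses recover both numbers of factors and the common component.

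*Keywords:* Dynamic factor model; Functional time series; High-dimensional data; Identifiability; Random projection; Representation theorem.

## 1 Introduction

A high-dimensional functional time series records a large number $p$ of curves $\mathbf Y_t(\cdot)=\{Y_{t1}(\cdot),\dots,Y_{tp}(\cdot)\}^\top$ on a compact interval $\mathcal U$ at each time $t$. Mortality curves for many regions and intraday return curves for many stocks are typical. Factor models are the main tool for describing their co-movement. An early example is Gao et al. (2019), who fitted scalar factor models to principal component scores.

Two fully functional models have since been developed. Guo et al. (2021) use functional factors with scalar loadings,
$$\mathbf Y_t(\cdot)=\mathbf A\mathbf X_t(\cdot)+\boldsymbol\varepsilon_t(\cdot),\tag{1}$$
whereas Hallin et al. (2023) and Tavakoli et al. (2023) use scalar factors with functional loadings,
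$$\mathbf Y_t(\cdot)=\mathbf B(\cdot)\mathbf F_t+\boldsymbol\varepsilon_t(\cdot).\tag{2}$$
Li et al. (2023) give information criteria for choosing between them, and Chang et al. (2026) test the fit of (1). Guo et al. (2021) also suggest concurrent and operator-valued loadings, and Leng et al. (2024) estimate a model of the latter type.

For scalar panels, the form of the model is determined by the covariance structure. Chamberlain and Rothschild (1983) showed that a panel has $r$ factors exactly when $r$ eigenvalues of its covariance matrix diverge, and Forni and Lippi (2001) proved the dynamic counterpart. Hallin et al. (2023) obtained (2) in the same way when finitely many eigenvalues of the covariance operator diverge. Their theorem does not reach (1), since a single infinite-dimensional factor makes infinitely many eigenvalues diverge. To our knowledge, no result has characterized (1), or explained whether (1) and (2) are merely two choices among many.

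We answer both questions. Reduce each curve to the number $\int Y_{ti}(u)\,dW(u)$, where $W$ is one Brownian path. We prove that this single scalar panel has finitely many factors if and only if
$$\mathbf Y_t(\cdot)=\mathbf A\mathbf X_t(\cdot)+\mathbf B(\cdot)\mathbf F_t+\boldsymbol\varepsilon_t(\cdot),\tag{3}$$
with finitely many factors of each kind and an idiosyncratic remainder. Neither term can be dropped in general.

The paper makes three further contributions. First, we show that the irreducible form of (3) is unique. The number of factors seen through $d$ Brownian paths is eventually affine in $d$, with slope equal to the number of functional factors and intercept equal to the number of scalar factors. Second, we establish the representation in the two other main frameworks for factor analysis, those of Forni and Lippi (2001) and Lam and Yao (2012). Third, we estimate both numbers consistently without supposing that either (1) or (2) is true.

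The algebraic idea behind (3) is due to Flanders (1962). In a linear space of matrices, every member maps the kernel of a member of maximal rank into the range of that member. Factor models have low rank only up to a bounded perturbation. We therefore need a stable version of this fact, with constants free of the dimension, that survives the limit $p\to\infty$. Our proof uses determinants in the spirit of Goreinov and Tyrtyshnikov (2001), and a small-ball bound of the type studied by Carbery and Wright (2001). Lemma 4(ii) is a version of a lemma of Amitsur (1965). Splittings into a row part and a column part also occur in noncommutative Khintchine inequalities (Lust-Piquard and Pisier, 1991). The use of a single random projection of functional data goes back at least to Cuesta-Albertos et al. (2007).

Section 2 gives the model and the estimation procedure. Section 3 states the static theory, and Section 4 treats dynamic and white noise models. Section 5 discusses consequences and limitations. All proofs are in the Supplementary Material.

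**Notation.** Let $\mathbb H=L_2(\mathcal U)$, with orthonormal basis $\{\phi_m\}$. A *random curve* is a mean-zero random element $X$ of $\mathbb H$ with $\mathbb E\|X\|^2<\infty$. We identify it with the Hilbert–Schmidt map $f\mapsto X[f]=\int X(u)f(u)\,du$ from $\mathbb H$ to the mean-zero square-integrable variables. Every such map arises from a random curve. We write $\lambda_j$ and $\sigma_j$ for the $j$th largest eigenvalue and singular value, set to zero beyond the dimension, and $\|\cdot\|$ for the operator norm of a matrix. The projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. The column space of $\mathbf A$ is $\mathcal C(\mathbf A)$, and $\ell_2$ is the space of square-summable sequences.

## 2 Methodology

### 2.1 Model Setup

Let $\{Y_{ti}:t\in\mathbb Z,\ i\ge1\}$ be random curves that are jointly weakly stationary in $t$. We call the scalar panel $\{Y_{ti}[f]\}$ a *feature*. For a Brownian motion $W$ on $\mathcal U$, independent of the data, the *random feature* is
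$$Y_{ti}[W]=\int Y_{ti}\,dW=\sum_m g_mY_{ti}[\phi_m],\qquad g_m=\int\phi_m\,dW.$$
The series converges in mean square for almost every path $W$.

Let $\boldsymbol\Sigma_p(W)$ be the covariance matrix of $Y_{t1}[W],\dots,Y_{tp}[W]$ with $W$ held fixed. Its eigenvalues are nondecreasing in $p$. The number of factors of the random feature is
$$r(W)=\#\Big\{j:\sup_p\lambda_j\{\boldsymbol\Sigma_p(W)\}=\infty\Big\}.$$
Define $\boldsymbol\Sigma_p(f)$ and $r(f)$ in the same way for $f\in\mathbb H$. For independent paths $W_1,\dots,W_d$, let $r(W_1,\dots,W_d)$ be the corresponding count for the $dp$ variables $Y_{ti}[W_j]$. A superscript $\varepsilon$ refers to the panel $\{\varepsilon_{ti}\}$, and $\mathbb P_W$ and $\mathbb E_W$ refer to the law of $W$.

**Definition 1.** A panel $\{\varepsilon_{ti}\}$ is *idiosyncratic* if
$$\kappa(\varepsilon)=\mathbb E_W\sup_p\|\boldsymbol\Sigma^\varepsilon_p(W)\|<\infty.$$
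A *representation of type* $(r_1,r_2)$ is an identity
$$Y_{ti}(\cdot)=\mathbf a_i^\top\mathbf X_t(\cdot)+\mathbf B_i(\cdot)^\top\mathbf F_t+\varepsilon_{ti}(\cdot),\qquad i\ge1,\tag{4}$$
with $\mathbf a_i\in\mathbb R^{r_1}$, $\mathbf B_i\in\mathbb H^{r_2}$ and $\{\varepsilon_{ti}\}$ idiosyncratic. Here $\mathbf X_t$ consists of $r_1$ random curves, $\mathbf F_t$ consists of $r_2$ mean-zero variables, and all processes are jointly weakly stationary.

The matrices $\mathbf A$ and $\mathbf B$ have rows $\mathbf a_i^\top$ and $\mathbf B_i^\top$.

**Remark 1.** By Jensen's inequality, $\kappa(\varepsilon)$ bounds the norm of the covariance operator of $(\varepsilon_{t1},\dots,\varepsilon_{tp})$ on $\mathbb H^p$. An idiosyncratic panel is therefore also idiosyncratic in the sense of Hallin et al. (2023). A sufficient condition for $\kappa(\varepsilon)<\infty$ is that $\|\boldsymbol\Sigma_p^\varepsilon(f)\|\le\langle f,Cf\rangle$ for all $p$ and $f$, where $C$ has finite trace.

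**Definition 2.** A representation is *irreducible* if $\operatorname{Cov}(\mathbf F_t)=\mathbf I$, both $\mathbf X_t$ and $\boldsymbol\varepsilon_t$ are uncorrelated with $\mathbf F_t$, and the following hold for every nonzero vector $\mathbf c$ of the appropriate length:

(i) $\sum_i(\mathbf c^\top\mathbf a_i)^2=\infty$;

(ii) the covariance operator of $\mathbf c^\top\mathbf X_t$ has infinite rank;

(iii) $\sum_i\|\mathbf c^\top\mathbf B_i-\mathbf a_i^\top\boldsymbol\beta\|^2=\infty$ for all $\boldsymbol\beta\in\mathbb H^{r_1}$.

These requirements say that no factor can be absorbed into the idiosyncratic term or into factors of the other kind.

### 2.2 Estimation Procedure

Let $\mathbf Y(u)=\{Y_{ti}(u)\}$ be the $p\times n$ data matrix. Fix an integer $d$ and a threshold $\vartheta$, and draw independent Brownian paths $W_1,\dots,W_d$. Compute in turn
$$
\begin{aligned}
\widehat{\mathbf M}_0&=\sum_{j=1}^d\mathbf Y[W_j]^\top\mathbf Y[W_j],\\
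\widehat{\mathbf M}_1&=\int\mathbf Y(u)(\mathbf I_n-\widehat{\mathbf P}_0)\mathbf Y(u)^\top du,\\
\widehat{\mathbf M}_2&=\int\mathbf Y(u)^\top(\mathbf I_p-\widehat{\mathbf P}_1)\mathbf Y(u)\,du,
\end{aligned}
$$
where $\widehat{\mathbf P}_k$ projects onto the eigenvectors of $\widehat{\mathbf M}_k$ with eigenvalues above $\vartheta$. Put $\hat r_k=\operatorname{rank}(\widehat{\mathbf P}_k)$ for $k=1,2$, and estimate the common component by
$$\widehat{\mathbf Z}(\cdot)=\mathbf Y(\cdot)-(\mathbf I_p-\widehat{\mathbf P}_1)\mathbf Y(\cdot)(\mathbf I_n-\widehat{\mathbf P}_2).$$

The first projection removes all scalar factors, but only a finite-dimensional part of each functional factor. The second eigenanalysis therefore isolates $\mathcal C(\mathbf A)$, and the third then recovers the scalar factors.

## 3 Theoretical Properties

Theorems 1–3 require nothing beyond the setting of Section 2.1.

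**Theorem 1.** *The number $r(W)$ is almost surely equal to a constant $r\in\{0,1,\dots,\infty\}$, and the following assertions hold.*

*(i) A representation exists if and only if $r<\infty$. In that case there is one with $r_1\le r$ and $r_2\le r$, and every representation has $r_1+r_2\ge r$.*

*(ii) If $r=1$, there is a representation of type $(1,0)$ or $(0,1)$.*

*(iii) If $\mathbb P_W[\sup_p\lambda_{q+1}\{\boldsymbol\Sigma_p(W)\}\le K]\ge\alpha>0$, there is a representation with $r_1,r_2\le q$ and $\kappa(\varepsilon)\le c(q,\alpha)K$, where $c(q,\alpha)$ depends only on $q$ and $\alpha$.*

**Remark 2.** The eigenvalues may diverge arbitrarily slowly and at different rates. Part (iii) also applies to a finite panel, padded with zeros, so the conclusion is not only asymptotic.

**Theorem 2.** *Suppose that $r<\infty$. Then an irreducible representation exists. If its type is $(r_1,r_2)$, then for every $d\ge\max(r_2,1)$,*
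$$r(W_1,\dots,W_d)=r_1d+r_2\quad\text{almost surely}.\tag{5}$$
*Any other irreducible representation has the same type and satisfies*
$$\mathbf X_t'=\boldsymbol\Gamma\mathbf X_t,\qquad\mathbf F'_t=\mathbf O\mathbf F_t,\qquad\mathbf B_i'=\mathbf O\mathbf B_i,\qquad\sum_i\|\boldsymbol\Gamma^\top\mathbf a_i'-\mathbf a_i\|^2<\infty$$
*for an invertible matrix $\boldsymbol\Gamma$ and an orthogonal matrix $\mathbf O$.*

**Remark 3.** (i) Formula (5) characterizes both existing models. Model (2) holds exactly when the count is bounded in $d$. Model (1) holds, with factors satisfying Definition 2(i)–(ii), exactly when the count is finite and proportional to $d$.

(ii) Both terms of (3) are needed. Let $Y_{ti}=X_t+B_iF_t$, where $X_t$ is a Brownian motion, $F_t$ is an independent standard normal variable, and the $B_i$ are fixed realizations of independent Brownian motions. The count is $d+1$, which excludes (2). Under (1), with any number of factors, the curves $B_i=\mathbb E(Y_{ti}F_t)$ would approach a finite-dimensional subspace of $\mathbb H$, and they do not.

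(iii) An irreducible representation cannot always have $\boldsymbol\varepsilon_t$ uncorrelated with $\mathbf X_t$. For a Brownian motion $X_t$ on $[0,1]$, take $Y_{t1}(u)=X_t(1-u)$ and $Y_{ti}=X_t$ for $i\ge2$.

The next result replaces the random feature by deterministic ones. A *generalized curve* is a bounded linear map from $\mathbb H$ to the mean-zero square-integrable variables, not necessarily Hilbert–Schmidt.

**Theorem 3.** *The following statements are equivalent.*

*(a) $r(f)<\infty$ for all $f$ in some nonmeagre subset of $\mathbb H$, for example a ball.*

*(b) $r_*=\sup_fr(f)<\infty$.*

*(c) Identity (4) holds with generalized curves $\mathbf X_t$ and $\varepsilon_{ti}$, and $\sup_p\|\boldsymbol\Sigma_p^\varepsilon(f)\|\le K\|f\|^2$ for some $K$ and all $f$.*

*In (c) one can take $r_1,r_2\le r_*$.*

Thus the form (3) is forced as soon as all weighted averages of the curves, with weights close to uniform, follow ordinary approximate factor models.

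For estimation, write $\mathbf Y(\cdot)=\mathbf Z(\cdot)+\mathbf E(\cdot)$ with
$$\mathbf Z(\cdot)=p^{-\delta/2}\{\mathbf A\mathbf X(\cdot)+\mathbf B(\cdot)\mathbf F\}.$$
Here $\mathbf A$ and $\mathbf B$ have $p$ rows, the columns of $\mathbf X$ and $\mathbf F$ are the factors at times $1,\dots,n$, and $\delta\in[0,1)$ measures factor weakness as in Guo et al. (2021).

**Condition 1.** (i) The sequence $\{(\mathbf X_t,\mathbf F_t)\}$ is strictly stationary and ergodic with finite second moments, $\operatorname{Cov}(\mathbf F_t)=\mathbf I$, and Definition 2(ii) holds.

(ii) The sequence $\{(\mathbf a_i,\mathbf B_i)\}$ is strictly stationary and ergodic with finite second moments. For all nonzero $\mathbf c$ and all $\boldsymbol\beta\in\mathbb H^{r_1}$, we have $\mathbb E(\mathbf c^\top\mathbf a_1)^2>0$ and $\mathbb E\|\mathbf c^\top\mathbf B_1-\mathbf a_1^\top\boldsymbol\beta\|^2>0$.

**Condition 2.** $\mathbb E\|\mathbf E[W]\|^2=O(p+n)$, where the expectation is over both the data and $W$.

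Condition 1 expresses irreducibility for random loadings. Condition 2 is the usual operator norm bound for weakly dependent errors, imposed on one scalar feature. The errors need not be independent of the factors.

**Theorem 4.** *Let Conditions 1 and 2 hold, and fix $d\ge\max(r_2,1)$. Suppose that $(p+n)/\vartheta\to0$ and $\vartheta/(np^{1-\delta})\to0$ as $p,n\to\infty$. Let $\mathbf P_1$ and $\mathbf P_2$ project onto $\mathcal C(\mathbf A)$ and $\mathcal C(\mathbf F^\top)$. Then $\mathbb P(\hat r_1=r_1,\ \hat r_2=r_2)\to1$,*
$$\|\widehat{\mathbf P}_1-\mathbf P_1\|+\|\widehat{\mathbf P}_2-\mathbf P_2\|=O_{\rm p}\{p^{\delta/2}(n^{-1/2}+p^{-1/2})\},$$
*and*
$$\frac1{np}\int\|\widehat{\mathbf Z}(u)-\mathbf Z(u)\|_{\rm F}^2\,du=O_{\rm p}(n^{-1}+p^{-1}).$$

The last rate is the familiar one for scalar panels (Bai and Ng, 2002). It is attained here without knowing which kinds of factors are present.

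## 4 Dynamic and White Noise Factor Models

Suppose that every series $\{Y_{ti}[f]\}_t$ has a spectral density. Let $\mathbf S_p(W,\omega)$ be the spectral density matrix of the first $p$ coordinates of the random feature. A *dynamic representation of type* $(q_1,q_2)$ is an identity
$$Y_{ti}(\cdot)=\sum_{s\in\mathbb Z}\mathbf a_{is}^\top\mathbf X_{t-s}(\cdot)+\sum_{s\in\mathbb Z}\mathbf B_{is}(\cdot)^\top\mathbf F_{t-s}+\varepsilon_{ti}(\cdot)\tag{6}$$
with $q_1$ functional and $q_2$ scalar factors. We require the coefficients to be square-summable in $s$, the series to converge in mean square, and all processes to be jointly weakly stationary with spectral densities. The remainder must satisfy
$$\operatorname*{ess\,sup}_\omega\ \mathbb E_W\sup_p\|\mathbf S_p^\varepsilon(W,\omega)\|<\infty.$$

**Theorem 5.** *Suppose that, for some $q$, $K<\infty$ and $\alpha>0$,*
$$\mathbb P_W\Big[\sup_p\lambda_{q+1}\{\mathbf S_p(W,\omega)\}\le K\Big]\ge\alpha\quad\text{for almost every }\omega.\tag{7}$$
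*Then a dynamic representation of type $(q,q)$ exists. Conversely, a dynamic representation of type $(q_1,q_2)$ implies (7) with $q=q_1+q_2$.*

**Remark 4.** By Fubini's theorem, (7) holds if $\sup_p\lambda_{q+1}\{\mathbf S_p(W,\cdot)\}$ is essentially bounded with positive probability. It is therefore enough that the random feature follows, with positive probability, the generalized dynamic factor model of Forni and Lippi (2001).

We next return to the framework of Guo et al. (2021), in which the errors are white noise with unrestricted contemporaneous covariance. Fix $p$, let $\boldsymbol\Sigma^{(k)}(W,v)=\operatorname{Cov}\{\mathbf Y_{t+k}[W],\mathbf Y_t(v)\}$, and put
$$\mathbf M(W)=\sum_{k\ge1}2^{-k}\int\boldsymbol\Sigma^{(k)}(W,v)\boldsymbol\Sigma^{(k)}(W,v)^\top dv.$$

**Theorem 6.** *The rank of $\mathbf M(W)$ is almost surely a constant $r_0$. Identity (3) holds with $r_1,r_2\le r_0$, where $\{\boldsymbol\varepsilon_t\}$ is white noise and $\boldsymbol\varepsilon_t$ is uncorrelated with $\mathbf X_s$ and $\mathbf F_s$ for $s\le t$. Every such decomposition has $r_1+r_2\ge r_0$.*

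Apart from the choice and weighting of lags, the unweighted matrix of Guo et al. (2021) is $\mathbb E_W\mathbf M(W)$. It can have rank $p$ when $r_0=1$, as happens under (2) with one serially correlated factor and linearly independent loading curves. Averaging over $W$ can thus hide the factor structure completely.

## 5 Discussion

Our results clarify the status of the extensions suggested by Guo et al. (2021), whose common components are $\mathbf A(u)\mathbf X_t(u)$ and $\int\mathbf A(u,v)\mathbf X_t(v)\,dv$. By Theorem 1, either such a panel can be rewritten as (3), or its random feature almost surely has infinitely many factors. These models therefore add generality only for panels whose typical scalar summaries follow no finite factor model.

Several questions remain. The notion of idiosyncrasy in Hallin et al. (2023) lies between those of Theorems 1 and 3, and we have no exact criterion for (3) under that notion. Their setting also allows different domains for different series, which (1) and (3) do not. The filters in (6) may be two-sided. Finally, Theorem 4 concerns the static model with fully observed curves and a common factor strength. We have not treated estimation for the models of Section 4 or studied finite-sample performance.

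## References

Amitsur, S. A. (1965). Generalized polynomial identities and pivotal monomials. *Transactions of the American Mathematical Society* 114, 210–226.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.

Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability* 20, 201–209.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society* 37, 10–16.

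Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory* 17, 1113–1141.

Gao, Y., Shang, H. L. and Yang, Y. (2019). High-dimensional functional time series forecasting: an application to age-specific mortality rates. *Journal of Multivariate Analysis* 170, 232–243.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 47–51.

Guo, S., Qiao, X., Wang, Q. and Wang, Z. (2021). Factor modelling for high-dimensional functional time series. arXiv:2112.13651.

Hallin, M., Nisol, G. and Tavakoli, S. (2023). Factor models for high-dimensional functional time series I: Representation results. *Journal of Time Series Analysis* 44, 578–600.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *The Annals of Statistics* 40, 694–726.

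Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Leng, C., Li, D., Shang, H. L. and Xia, Y. (2024). Covariance function estimation for high-dimensional functional time series with dual factor structures. arXiv:2401.05784.

Li, D., Qiao, X. and Wang, Z. (2023). Factor-guided estimation of large covariance matrix function with conditional functional sparsity. arXiv:2311.02450.

Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik* 29, 241–260.

Tavakoli, S., Nisol, G. and Hallin, M. (2023). Factor models for high-dimensional functional time series II: Estimation and forecasting. *Journal of Time Series Analysis* 44, 601–621.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

---

# Supplementary Material

Section S.1 proves the theorems. It relies on the four lemmas of Section S.2, whose proofs do not use the theorems.

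Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal K$ be a separable Hilbert space over $\mathbb F$. For bounded real-linear maps $y_i:\mathbb H\to\mathcal K$, define
$$T_p(f):\mathbb F^p\to\mathcal K,\qquad T_p(f)w=\sum_{i\le p}w_iy_i(f).$$
Its squared singular values are the eigenvalues of the Gram matrix of $y_1(f),\dots,y_p(f)$. We write $T_p^e$ for the same construction applied to maps $e_i$.

Let $\mathcal S$ be the Hilbert space over $\mathbb F$ of real-linear maps $y:\mathbb H\to\mathcal K$ with $\|y\|_{\mathcal S}^2=\sum_m\|y(\phi_m)\|^2<\infty$. For $y\in\mathcal S$, the series $y(W)=\sum_mg_my(\phi_m)$ converges almost surely, and $\mathbb E_W\|y(W)\|^2=\|y\|_{\mathcal S}^2$. Since $y(W)$ is Gaussian, it is almost surely nonzero whenever $y\neq0$.

## S.1 Proofs of main theoretical results

Let $\mathcal L$ be the closed span of all variables $Y_{ti}[f]$, and let $S$ be the unitary time shift on $\mathcal L$.

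The functional $\kappa^{1/2}$ satisfies the triangle inequality and does not increase when an orthogonal projection is applied to all variables. For a random curve $X$ and a mean-zero variable $F$,
$$\kappa(\{a_iX\}_i)=\mathbb E\|X\|^2\sum_ia_i^2,\qquad\kappa(\{b_iF\}_i)=\mathbb EF^2\sum_i\|b_i\|^2.\tag{S.1}$$

### S.1.1 Proof of Theorem 1

Take $y_i(f)=Y_{0i}[f]$, and let $\mathcal K$ be the closed span of these variables. By Lemma 2, each event $\{r(W)\le q\}$ has probability zero or one. Hence $r(W)$ is almost surely constant.

**Step 1: part (iii).** Apply Lemma 3(a) with bound $K^{1/2}$. Let $\mathbf F_0$ be an orthonormal basis of $V$, and put $\mathbf B_i=\mathbb E(Y_{0i}\mathbf F_0)$. Let $\mathbf X_0$ be a basis of the span of the $\chi_i$, write $\chi_i=\mathbf a_i^\top\mathbf X_0$, and put $\varepsilon_{0i}=e_i$. This gives (4) at $t=0$ with the stated bound. Applying $S^t$ gives it at every $t$. By construction, $\mathbf X_t$ is uncorrelated with $\mathbf F_t$.

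**Step 2: part (i).** If $r<\infty$, then (iii) applies with $q=r$, $\alpha=1/2$ and $K$ large. Conversely, under (4), the operator $T_p(W)-T_p^\varepsilon(W)$ has rank at most $r_1+r_2$. Therefore
$$\lambda_{r_1+r_2+1}\{\boldsymbol\Sigma_p(W)\}\le\|\boldsymbol\Sigma_p^\varepsilon(W)\|,$$
and $r\le r_1+r_2$.

**Step 3: part (ii).** Only the case in which Step 1 gives type $(1,1)$ needs an argument. Write $Y_{ti}=a_iX_t+B_iF_t+\varepsilon_{ti}$.

If $\sum_ia_i^2<\infty$, the first term is idiosyncratic by (S.1), and we obtain type $(0,1)$. If $\sum_i\|B_i-a_i\beta\|^2<\infty$ for some $\beta$, replace $X_t$ by $X_t+\beta F_t$ and absorb $(B_i-a_i\beta)F_t$ into the remainder. This gives type $(1,0)$.

Otherwise, Lemma 4(iii) shows that almost surely no nontrivial combination of $(a_i)_i$ and $(B_i[W])_i$ lies in $\ell_2$. The variables $X_t[W]$ and $F_t$ are nonzero and orthogonal. Lemma 4(i) then gives $r=2$, a contradiction. $\square$

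### S.1.2 Proof of Theorem 2

**Step 1: existence.** Choose a representation with the least $r_1$ and, subject to this, the least $r_2$. Then $\operatorname{Cov}(\mathbf F_t)$ is nonsingular and can be normalized to $\mathbf I$. Regress $\mathbf X_t$ and $\boldsymbol\varepsilon_t$ on $\mathbf F_t$ and move the fitted parts into $\mathbf B\mathbf F_t$. This preserves the type.

Suppose that one of the requirements (i)–(iii) fails for some $\mathbf c$. After an invertible change of coordinates, $\mathbf c$ is the last coordinate vector.

- If (i) fails, the term containing the last functional factor is idiosyncratic by (S.1).
- If (ii) fails, the last functional factor has a finite Karhunen–Loève expansion and can be replaced by finitely many scalar factors.
- If (iii) fails, add $\boldsymbol\beta F_{tr_2}$ to $\mathbf X_t$. The rest of the term containing $F_{tr_2}$ is idiosyncratic by (S.1).

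The first two cases reduce $r_1$. The third reduces $r_2$ and leaves $r_1$ unchanged. Each contradicts minimality.

**Step 2: formula (5).** Take any irreducible representation. The stacked panel $\{Y_{ti}[W_j]\}$ equals $\boldsymbol\Lambda\mathbf G_t$ plus a panel whose eigenvalues are almost surely bounded, where
$$\mathbf G_t=(\mathbf X_t[W_1]^\top,\dots,\mathbf X_t[W_d]^\top,\mathbf F_t^\top)^\top$$
and $\boldsymbol\Lambda$ maps $(\mathbf c_1,\dots,\mathbf c_d,\mathbf c)$ to $(\mathbf A\mathbf c_j+\mathbf B[W_j]\mathbf c)_{j\le d}$.

Apply Lemma 4(ii) to each $W_j$ in turn, conditionally on the earlier paths. It follows that $\operatorname{Cov}(\mathbf G_t)$ is almost surely nonsingular.

Next let $N_0=\mathbb R^{r_2}$ and
$$N_j=\{\mathbf c:\mathbf B[W_l]\mathbf c\in\mathcal C(\mathbf A)+\ell_2\text{ for all }l\le j\}.$$
Condition on $W_1,\dots,W_{j-1}$. If $N_{j-1}$ contains a nonzero vector, Lemma 4(iii) shows that this vector almost surely lies outside $N_j$. The dimension therefore drops at each step until it reaches zero, and $N_d=\{0\}$.

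If a combination of the columns of $\boldsymbol\Lambda$ is square-summable, then $\mathbf c\in N_d$, so $\mathbf c=0$. Definition 2(i) then gives $\mathbf c_j=0$ for all $j$. Lemma 4(i) yields (5), which also shows that the type is unique.

**Step 3: uniqueness.** Fix $t$ and omit it from the notation. For any square-integrable variable $\xi$,
$$\sum_i\|\mathbb E(\xi\varepsilon_i)\|^2=\mathbb E_W\sum_i\{\mathbb E(\xi\,\varepsilon_i[W])\}^2\le\kappa(\varepsilon)\,\mathbb E\xi^2.$$
Two irreducible representations therefore satisfy
$$\sum_i\big\|\mathbf a_i^\top\mathbb E(\xi\mathbf X)+\mathbf B_i^\top\mathbb E(\xi\mathbf F)-\mathbf a_i'^\top\mathbb E(\xi\mathbf X')-\mathbf B_i'^\top\mathbb E(\xi\mathbf F')\big\|^2<\infty.\tag{S.2}$$

Let $f$ range over $\mathbb H$ and $\xi$ over variables orthogonal to $\mathbf F$ and $\mathbf F'$. By Definition 2(ii), the vectors $\mathbb E(\xi\mathbf X[f])$ span $\mathbb R^{r_1}$. Hence (S.2) gives $\mathcal C(\mathbf A)\subset\mathcal C(\mathbf A')+\ell_2$. Thus $\mathbf A-\mathbf A'\boldsymbol\Gamma$ has square-summable columns for some square matrix $\boldsymbol\Gamma$, which is invertible by Definition 2(i).

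Now take any $\xi$ orthogonal to $\mathbf F'$, and put $\boldsymbol\beta=\mathbb E\{\xi(\mathbf X-\boldsymbol\Gamma^{-1}\mathbf X')\}$. Then (S.2) becomes
$$\sum_i\|\mathbf a_i^\top\boldsymbol\beta+\mathbf B_i^\top\mathbb E(\xi\mathbf F)\|^2<\infty.$$
Definition 2(iii) forces $\mathbb E(\xi\mathbf F)=0$, and Definition 2(i) then forces $\boldsymbol\beta=0$.

The first conclusion shows that $\mathbf F$ and $\mathbf F'$ span the same space. Hence $\mathbf F'=\mathbf O\mathbf F$ and $\mathbf B_i'=\mathbb E(Y_i\mathbf F')=\mathbf O\mathbf B_i$. The second shows that all features of $\mathbf X-\boldsymbol\Gamma^{-1}\mathbf X'$ lie in this space. They are also orthogonal to it, so they vanish. The matrices $\boldsymbol\Gamma$ and $\mathbf O$ are determined by the loadings and do not depend on $t$. $\square$

### S.1.3 Proof of Theorem 3

Use the maps $y_i$ of Section S.1.1. For integers $q$ and $K$, the set
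$$H_{q,K}=\Big\{f:\sup_p\sigma_{q+1}\{T_p(f)\}\le K\Big\}$$
is closed, and the union of these sets is $\{f:r(f)<\infty\}$. Under (a), one of them contains a ball. Lemma 3(b), used as in Step 1 of Section S.1.1, gives (c).

The rank argument in Step 2 of that section shows that (c) implies (b). Under (b) we have $\mathbb H=\bigcup_KH_{r_*,K}$. Baire's theorem then gives (a), together with a ball on which Lemma 3(b) applies with $q=r_*$. $\square$

### S.1.4 Proof of Theorem 4

Put $s^2=np^{1-\delta}$, $\mathbf L=\mathbf Z/s$, $\mathbf N=\mathbf E/s$ and $\eta^2=(p+n)/s^2$. The threshold for singular values of the rescaled data is $\tau=\vartheta^{1/2}/s$, and both $\tau$ and $\eta/\tau$ tend to zero.

For a $p\times n$ matrix function $\mathbf H$, define
$$\|\mathbf H\|_{\rm row}^2=\Big\|\int\mathbf H\mathbf H^\top\Big\|,\qquad\|\mathbf H\|_{\rm col}^2=\Big\|\int\mathbf H^\top\mathbf H\Big\|,\qquad\|\mathbf H\|_2^2=\int\|\mathbf H\|_{\rm F}^2.$$
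The first two are the operator norms of $\mathbf H$ viewed as a map $\mathbb R^p\to\mathbb H^n$ and as a map $\mathbb R^n\to\mathbb H^p$. By Jensen's inequality, their squares are at most $\mathbb E_W\|\mathbf H[W]\|^2$. Condition 2 therefore makes $\|\mathbf N\|_{\rm row}$, $\|\mathbf N\|_{\rm col}$ and $\|\mathbf N[W_j]\|$ all $O_{\rm p}(\eta)$. Condition 1 gives $\|\mathbf L\|_2=O_{\rm p}(1)$.

We use the following consequence of Weyl's inequality and the $\sin\Theta$ theorem (Wedin, 1972).

> **(P)** Let an operator have rank $k$ with probability tending to one, with $\sigma_k^{-1}=O_{\rm p}(1)$ if $k\ge1$. Perturb it by $O_{\rm p}(\eta)$ in operator norm. With probability tending to one, exactly $k$ singular values exceed $\tau$. The corresponding singular projections change by $O_{\rm p}(\eta)$.

**Step 1.** Stacking the matrices $\mathbf L[W_j]$ gives $(np)^{-1/2}\boldsymbol\Lambda_p\mathbf G$, where $\mathbf G=(\mathbf G_1,\dots,\mathbf G_n)$ and $\boldsymbol\Lambda_p$ consists of the rows of $\boldsymbol\Lambda$ with $i\le p$. For almost all paths, the ergodic theorem gives $n^{-1}\mathbf G\mathbf G^\top\to\operatorname{Cov}(\mathbf G_t)$. This limit is nonsingular, as in Section S.1.2.

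Similarly, $p^{-1}\boldsymbol\Lambda_p^\top\boldsymbol\Lambda_p$ converges to the matrix of the quadratic form
$$\sum_{j\le d}\mathbb E(\mathbf c_j^\top\mathbf a_1+\mathbf c^\top\mathbf B_1[W_j])^2,$$
with the paths held fixed. For fixed $\mathbf c\neq0$, the residual of $\mathbf c^\top\mathbf B_1$ after projection on $\mathbf a_1$ is nonzero, so its feature at $W_j$ is almost surely nonzero. The dimension argument of Section S.1.2 shows that the form is almost surely positive definite.

By (P), $\|\widehat{\mathbf P}_0-\mathbf P_0\|=O_{\rm p}(\eta)$, where $\mathbf P_0$ projects onto $\mathcal C(\mathbf G^\top)$.

**Step 2.** Since $\mathbf F(\mathbf I-\mathbf P_0)=0$, the function $s^{-1}\mathbf Y(\mathbf I-\widehat{\mathbf P}_0)$ is within $O_{\rm p}(\eta)$ of $(np)^{-1/2}\mathbf A\mathbf X(\mathbf I-\mathbf P_0)$ in the row norm. The matrix $p^{-1}\mathbf A^\top\mathbf A$ has a positive definite limit. By the ergodic theorem, $n^{-1}\int\mathbf X(\mathbf I-\mathbf P_0)\mathbf X^\top$ converges to the integrated covariance of the residual of $\mathbf X_t$ after projection on $\mathbf G_t$. This is positive definite by Definition 2(ii). Now (P) gives the claims for $\hat r_1$ and $\widehat{\mathbf P}_1$.

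**Step 3.** In the column norm, $s^{-1}(\mathbf I-\widehat{\mathbf P}_1)\mathbf Y$ is within $O_{\rm p}(\eta)$ of $(np)^{-1/2}(\mathbf I-\mathbf P_1)\mathbf B\mathbf F$. By Condition 1, both $n^{-1}\mathbf F\mathbf F^\top$ and $p^{-1}\int\mathbf B^\top(\mathbf I-\mathbf P_1)\mathbf B$ have positive definite limits. Thus (P) gives the claims for $\hat r_2$ and $\widehat{\mathbf P}_2$.

**Step 4.** We have
$$s^{-1}(\widehat{\mathbf Z}-\mathbf Z)=-(\mathbf I-\widehat{\mathbf P}_1)\mathbf L(\mathbf I-\widehat{\mathbf P}_2)+\widehat{\mathbf P}_1\mathbf N+(\mathbf I-\widehat{\mathbf P}_1)\mathbf N\widehat{\mathbf P}_2.$$
In the norm $\|\cdot\|_2$, the first term is $O_{\rm p}(\eta)$ because $(\mathbf I-\mathbf P_1)\mathbf L(\mathbf I-\mathbf P_2)=0$. The other two are at most $\hat r_1^{1/2}\|\mathbf N\|_{\rm row}$ and $\hat r_2^{1/2}\|\mathbf N\|_{\rm col}$. Hence $\|\widehat{\mathbf Z}-\mathbf Z\|_2^2=O_{\rm p}(p+n)$. $\square$

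### S.1.5 Proof of Theorem 5

**Step 1: passage to frequencies.** The elements of $\mathcal L$ that have a spectral density form a closed shift-invariant subspace, which is therefore all of $\mathcal L$. Write $\mathcal L$ as an orthogonal sum of at most countably many subspaces $\overline{\operatorname{span}}\{S^t\zeta_j:t\in\mathbb Z\}$. Let $s_j$ be the even spectral density of $\{S^t\zeta_j\}_t$, and let $\mathbf e_j$ be the $j$th unit vector of complex $\ell_2$.

The rule $J(S^t\zeta_j)(\omega)=e^{\mathrm it\omega}s_j(\omega)^{1/2}\mathbf e_j$ defines an isometry from $\mathcal L$ onto the square-integrable functions $h$ on $[-\pi,\pi]$ satisfying
$$h(-\omega)=\overline{h(\omega)},\qquad h(\omega)\in\mathcal K_\omega=\overline{\operatorname{span}}\{\mathbf e_j:s_j(\omega)>0\}.$$
Under $J$, the shift is multiplication by $e^{\mathrm i\omega}$, and spectral density matrices are Gram matrices in $\mathcal K_\omega$.

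Choose Borel versions $y_i^\omega(\phi_m)=J(Y_{0i}[\phi_m])(\omega)$. Then $\int\|y_i^\omega\|_{\mathcal S}^2\,d\omega=\mathbb E\|Y_{0i}\|^2<\infty$. For almost all $(W,\omega)$, the matrix $\mathbf S_p(W,\omega)$ is the Gram matrix of $y_1^\omega(W),\dots,y_p^\omega(W)$.

**Step 2: decomposition at each frequency.** By (7), Lemma 3(a) applies over $\mathbb C$ for almost every $\omega\in[0,\pi]$, with the same bound $K_1^2=c(q,\alpha)K$. Take orthonormal bases $v_l$ of $V$ and $x_k$ of the span of the $\chi_i$ in $\mathcal S$, each padded with zeros to length $q$. We obtain
$$y_i^\omega(f)=\sum_{k\le q}a_{ik}x_k(f)+\sum_{l\le q}\langle y_i^\omega(f),v_l\rangle v_l+e_i(f),\tag{S.3}$$
where $v_l$ and all values of $x_k$ lie in $\mathcal K_\omega$, and
$$\|v_l\|\le1,\qquad\|x_k\|_{\mathcal S}\le1,\qquad|a_{ik}|\le\|y_i^\omega\|_{\mathcal S}+K_1,\qquad\sup_p\mathbb E_W\|T_p^e(W)\|^2\le K_1^2.\tag{S.4}$$
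The third bound follows from $\|e_i\|_{\mathcal S}\le K_1$.

**Step 3: measurable selection.** Regard (S.3) as the definition of $e_i$ in terms of $\omega$ and $z=(a_{ik},x_k,v_l)_{i,k,l}$. The variable $z$ ranges over a countable product of separable Hilbert spaces. The requirements of Step 2 are countably many Borel conditions on $(\omega,z)$.

By the Jankov–von Neumann theorem, a Borel subset of a product of Polish spaces admits a universally measurable selection on its projection (Kechris, 1995, Theorems 18.1 and 21.10). We can therefore choose $z$ as a Lebesgue measurable function of $\omega\in[0,\pi]$. Extend it to negative frequencies by complex conjugation.

**Step 4: return to the time domain.** Define $X_{tk}[f]$, $F_{tl}$ and $\varepsilon_{ti}[f]$ as the images under $J^{-1}$ of $e^{\mathrm it\omega}x_k^\omega(f)$, $e^{\mathrm it\omega}v_l^\omega$ and $e^{\mathrm it\omega}e_i^\omega(f)$. By (S.4), $X_{tk}$ and $\varepsilon_{ti}$ are random curves. Monotone convergence in $p$ gives the required bound on $\mathbf S_p^\varepsilon$.

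Each function $a_{ik}(\omega)$ is square-integrable and conjugate symmetric. It therefore equals $\sum_sa_{is,k}e^{-\mathrm is\omega}$ with real square-summable coefficients. The functional $f\mapsto\langle y_i^\omega(f),v_l^\omega\rangle$ is represented by an element of $\mathbb H+\mathrm i\mathbb H$ with norm at most $\|y_i^\omega\|_{\mathcal S}$. Its Fourier coefficients $B_{is,l}$ thus lie in $\mathbb H$ and are square-summable. The first two bounds in (S.4) make the filtered series converge in mean square, and (S.3) becomes (6).

For the converse, apply Step 1 to the space generated by the factors and errors in (6). For almost all $(W,\omega)$, the operator $T_p(W)$ differs from $T_p^\varepsilon(W)$ by one of rank at most $q_1+q_2$. Markov's inequality gives (7) with $\alpha=1/2$. $\square$

### S.1.6 Proof of Theorem 6

Let $\mathcal K$ be the closed span of all features of $\mathbf Y_s$ with $s<0$. Put $y_i(f)=P_{\mathcal K}Y_{0i}[f]$ for $i\le p$, and $y_i=0$ otherwise. A vector $w$ lies in the kernel of $\mathbf M(W)$ exactly when $w^\top\mathbf Y_0[W]$ is orthogonal to $\mathcal K$. Hence $\mathbf M(W)$ and $T_p(W)$ have the same rank, which is almost surely constant by Lemma 2.

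Lemma 3(a), with $q=r_0$ and $K=0$, gives $y_i=\mathbf a_i^\top\mathbf X_0+\mathbf B_i^\top\mathbf F_0$. Both $\mathbf F_0$ and all features of $\mathbf X_0$ lie in $\mathcal K$. Put $\varepsilon_{0i}=Y_{0i}-y_i$ and apply $S^t$. Then $\boldsymbol\varepsilon_t$ is orthogonal to $S^t\mathcal K$. This space contains the features of $\boldsymbol\varepsilon_s$ for $s<t$, and those of the factors up to time $t$.

Conversely, in any such decomposition, the columns of every $\boldsymbol\Sigma^{(k)}(W,v)$ lie in $\mathcal C(\mathbf A)+\mathcal C(\mathbf B[W])$. Thus $r_0\le r_1+r_2$. $\square$

## S.2 Auxiliary lemmas

For an operator $T:\mathbb F^p\to\mathcal K$, put $\operatorname{vol}_j(T)=\sigma_1(T)\cdots\sigma_j(T)$, with $\operatorname{vol}_0=1$. A *minor of order $j$* is $\det(\langle Tu_b,v_a\rangle)_{a,b\le j}$, for orthonormal systems $(u_b)$ and $(v_a)$. The largest modulus of such a minor is $\operatorname{vol}_j(T)$.

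The first lemma is the stable form of Flanders' argument.

**Lemma 1.** *For $T,T':\mathbb F^p\to\mathcal K$, put $T_\theta=T\cos\theta+T'\sin\theta$ and $m_j=\max_\theta\operatorname{vol}_j(T_\theta)$.*

*(i) Suppose that $\operatorname{vol}_k(T)>0$, and let $U$ and $V$ be spanned by $k$ leading right and left singular vectors of $T$. Then*
$$\|P_V^\perp T'P_U^\perp\|\le\frac{(k+1)m_{k+1}+k\,m_k\,\sigma_{k+1}(T)}{\operatorname{vol}_k(T)}.$$

*(ii) For $x\ge1$, the proportion of $\theta\in[0,2\pi]$ with $m_j>x^j\operatorname{vol}_j(T_\theta)$ is at most $j/x$.*

*Proof.* (i) Take unit vectors $u\perp U$ and $v\perp V$. Let $\Delta_0(\theta)$ be the minor of $T_\theta$ formed from the $k$ pairs of singular vectors. Let $\Delta(\theta)$ be the minor obtained by appending $u$ and $v$.

At $\theta=0$ the larger matrix is diagonal, with entries $\sigma_1(T),\dots,\sigma_k(T)$ and $\langle Tu,v\rangle$. Differentiating its determinant gives
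$$\Delta'(0)=\operatorname{vol}_k(T)\langle T'u,v\rangle+\Delta_0'(0)\langle Tu,v\rangle.$$
Bernstein's inequality states that a trigonometric polynomial $h$ of degree at most $j$ satisfies $\max|h'|\le j\max|h|$. Hence $|\Delta'(0)|\le(k+1)m_{k+1}$ and $|\Delta_0'(0)|\le km_k$. Since $|\langle Tu,v\rangle|\le\sigma_{k+1}(T)$, the claim follows.

(ii) We may assume $j\ge1$ and $m_j>0$. Choose a minor $\Delta(\theta)$ of order $j$ with $\max_\theta|\Delta(\theta)|=m_j$. It is a binary form of degree $j$ in $(\cos\theta,\sin\theta)$, so it is a product of complex linear forms $h_1,\dots,h_j$.

Each $|h_l|^2$ is a nonnegative real quadratic form. Thus $|h_l(\theta)|\ge|\cos(\theta-\theta_l)|\max|h_l|$ for some $\theta_l$, and
$$\operatorname{vol}_j(T_\theta)\ge m_j\prod_{l\le j}|\cos(\theta-\theta_l)|.$$
Each factor in the product is below $1/x$ on a proportion $(2/\pi)\arcsin(1/x)\le1/x$ of the circle. $\square$

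The second lemma applies this bound to two Brownian paths.

**Lemma 2.** *Let $y_i\in\mathcal S$, let $W$ and $W'$ be independent, and form $m_j$ from $T=T_p(W)$ and $T'=T_p(W')$. For $x\ge1$,*
$$\mathbb P\{m_j>x^j\operatorname{vol}_j(T)\}\le j/x.\tag{S.5}$$
*Moreover, $\operatorname{vol}_j\{T_p(W)\}$ is either almost surely zero or almost surely positive. The event $\sup_p\sigma_{q+1}\{T_p(W)\}<\infty$ has probability zero or one.*

*Proof.* Rotating the pair $(W,W')$ through an angle $\theta$ preserves its law and the value of $m_j$, and replaces $T$ by $T_\theta$. Averaging over $\theta$ and using Lemma 1(ii) gives (S.5).

Since $m_j\ge\operatorname{vol}_j(T')$, letting $x\to\infty$ shows that the event $\{\operatorname{vol}_j(T)=0<\operatorname{vol}_j(T')\}$ is null. Independence gives the second assertion.

By (S.5) and symmetry, outside an event of probability at most $(2q+1)/x$,
$$\operatorname{vol}_{q+1}(T')\le x^{q+1}\operatorname{vol}_{q+1}(T),\qquad\operatorname{vol}_q(T)\le x^q\operatorname{vol}_q(T').$$
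These inequalities imply $\sigma_{q+1}(T')\le x^{2q+1}\sigma_{q+1}(T)$. The same conclusion is trivial if $\operatorname{vol}_q$ vanishes almost surely. Consequently, for every $p$ and $K$,
$$\mathbb P\Big[\sup_l\sigma_{q+1}\{T_l(W)\}\le K\Big]\ \mathbb P\big[\sigma_{q+1}\{T_p(W')\}>x^{2q+1}K\big]\le\frac{2q+1}{x}.$$
If the first probability is positive for some $K$, let $p\to\infty$ and then $x\to\infty$ to obtain the last assertion. $\square$

The third lemma gives the decomposition of an infinite panel.

**Lemma 3.** *Put $s(\cdot)=\sup_p\sigma_{q+1}\{T_p(\cdot)\}$. Suppose that either*

*(a) $y_i\in\mathcal S$ for all $i$ and $\mathbb P_W\{s(W)\le K\}\ge\alpha>0$; or*

*(b) $s(f)\le K$ whenever $\|f-f_*\|\le\rho$, for some $f_*\in\mathbb H$ and $\rho>0$.*

*Then there is a subspace $V\subset\mathcal K$ of dimension at most $q$ such that*
$$y_i=\chi_i+P_Vy_i+e_i,$$
*where $\chi_i$ and $e_i$ are bounded real-linear maps into $V^\perp$, and the $\chi_i$ span a space of dimension at most $q$ over $\mathbb F$.*

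*In case (a), these maps lie in $\mathcal S$ and $\mathbb E_W\sup_p\|T_p^e(W)\|^2\le c(q,\alpha)K^2$. In case (b), $\sup_p\|T_p^e(f)\|\le c\|f\|$ for some $c<\infty$.*

*Proof.* For each $p$ we first construct subspaces $U_p\subset\mathbb F^p$ and $V_p\subset\mathcal K$ of dimension at most $q$, and bound
$$R_p(\cdot)=P_{V_p}^\perp T_p(\cdot)P_{U_p}^\perp$$
uniformly in $p$. We then pass to the limit.

**Step 1: finite $p$, case (a).** Let $k$ be the largest $j\le q$ for which $\operatorname{vol}_j\{T_p(W)\}>0$ almost surely. Then $\sigma_{k+1}\{T_p(W)\}\le K$ with probability at least $\alpha$. Indeed, if $k<q$, this singular value is almost surely zero.

Take $x=8(2q+1)/\alpha$. In the notation of Lemma 2, let $\mathcal G$ be the event that $m_j\le x^j\operatorname{vol}_j(T)$ for $j=k$ and $j=k+1$. By (S.5), $\mathbb P(\mathcal G^c)\le\alpha/8$. By Markov's inequality, $\mathbb P(\mathcal G^c\mid W)>1/4$ with probability at most $\alpha/2$. We can therefore fix a path $W$ such that
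$$\operatorname{vol}_k(T)>0,\qquad\sigma_{k+1}(T)\le K,\qquad\mathbb P(\mathcal G\mid W)\ge3/4.$$

Let $U_p$ and $V_p$ be the leading $k$-dimensional singular subspaces of this $T$. By Lemma 1(i), $\|R_p(W')\|\le(2q+1)x^{q+1}K$ with probability at least $3/4$.

A centred Gaussian element $G$ of a separable Banach space with $\mathbb P(\|G\|\le b)\ge3/4$ satisfies $\mathbb E\|G\|^2\le c_0b^2$, for an absolute constant $c_0$ (Ledoux and Talagrand, 1991, Section 3.1). Hence
$$\mathbb E_W\|R_p(W)\|^2\le c(q,\alpha)K^2.\tag{S.6}$$

**Step 2: finite $p$, case (b).** Put $D_j=\sup_{\|f\|\le1}\operatorname{vol}_j\{T_p(f)\}$. Let $\Delta(f)$ be any minor of $T_p(f)$ of order $q+1$, and let $\|h\|\le1$. The polynomial $z\mapsto\Delta(f_*+z\rho h)$ is bounded on $[-1,1]$ by $K(\|f_*\|+\rho)^qD_q$. Its coefficient of $z^{q+1}$ is $\rho^{q+1}\Delta(h)$.

By Chebyshev's extremal theorem, the modulus of this coefficient is at most $2^q$ times the supremum on $[-1,1]$. Thus $D_{q+1}\le K'D_q$, with $K'$ independent of $p$.

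Let $k$ be the largest $j\le q$ with $D_j>0$, so that $D_{k+1}\le K'D_k$. Choose $\|f_0\|\le1$ such that $T=T_p(f_0)$ has $\operatorname{vol}_k(T)\ge D_k/2$. Then $\sigma_{k+1}(T)\le2K'$. For $T'=T_p(f)$ with $\|f\|\le1$, we have $m_j\le2^jD_j$. With $U_p$ and $V_p$ the leading singular subspaces of $T$, Lemma 1(i) gives
$$\|R_p(f)\|\le(2q+1)2^{q+2}K'\|f\|\quad\text{for all }f.\tag{S.7}$$

**Step 3: limits of the subspaces.** Pad an orthonormal basis of $V_p$ with zeros to obtain $q$ vectors. Along a subsequence they converge weakly to $v_1,\dots,v_q$. Let $V$ be the span of these limits. For $z\in\mathcal K$,
$$\lim_p\|P_{V_p}z\|^2=\sum_l|\langle P_Vz,v_l\rangle|^2=\lim_p\|P_{V_p}P_Vz\|^2\le\|P_Vz\|^2.$$
Hence $\|P_V^\perp z\|\le\lim_p\|P_{V_p}^\perp z\|$.

For $m\le p$, let $\Pi_{pm}$ be the projection in $\mathbb F^m$ onto $\mathbb F^m\cap U_p^\perp$. Pass to a further diagonal subsequence along which, for each $m$, $\Pi_{pm}$ converges to the projection onto a subspace $M_m$. Then $M_m\subset M_{m+1}$, and $M_m$ has codimension at most $q$ in $\mathbb F^m$. Their union $M$ therefore has codimension at most $q$ in the space of finitely supported sequences.

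For $w\in M_m$ we have $\Pi_{pm}w\to w$ in $\mathbb F^m$, and $\Pi_{pm}w\perp U_p$. It follows that
$$\Big\|P_V^\perp\sum_iw_iy_i(f)\Big\|\le R(f)\|w\|,\qquad w\in M,\tag{S.8}$$
where $R(f)=\liminf_p\|R_p(f)\|$ along the subsequence. In case (a), (S.8) also holds almost surely with $W$ in place of $f$. Fatou's lemma and (S.6) give $\mathbb E_WR(W)^2\le c(q,\alpha)K^2$.

**Step 4: the idiosyncratic part.** Define $\mathcal Ew=P_V^\perp\sum_iw_iy_i$ for $w\in M$, and give $M$ the $\ell_2$ norm. In case (a), taking expectations of the square of (S.8) shows that $\mathcal E$ is bounded into $\mathcal S$. In case (b), (S.7) and (S.8) show that it is bounded into the Banach space of bounded maps.

Extend $\mathcal E$ by continuity to the closure of $M$ in $\ell_2$, and by zero on its orthogonal complement. Let $e_i$ be the image of the $i$th unit vector, and put $\chi_i=P_V^\perp y_i-e_i$. The map $w\mapsto\sum_iw_i\chi_i$ vanishes on $M$, so the $\chi_i$ span a space of dimension at most $q$.

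For any finitely supported $w$, the map $\mathcal Ew$ is a limit of $\mathcal Ew^{(l)}$ with $w^{(l)}\in M$ and $\|w^{(l)}\|\le\|w\|$. In case (b), this proves the stated bound. In case (a), a subsequence of $(\mathcal Ew^{(l)})(W)$ converges almost surely, so $\|(\mathcal Ew)(W)\|\le R(W)\|w\|$ almost surely. Taking a countable dense set of $w$ gives $\sup_p\|T_p^e(W)\|\le R(W)$ almost surely. $\square$

The last lemma is used to count factors.

**Lemma 4.** *(i) Let a scalar panel equal $\boldsymbol\Lambda\mathbf G$ plus a panel with bounded eigenvalues. Suppose that the $k$-vector $\mathbf G$ has nonsingular covariance and that $\boldsymbol\Lambda\mathbf c\notin\ell_2$ for all $\mathbf c\ne0$. Then exactly $k$ eigenvalues diverge.*

*(ii) Let $\mathbf X$ satisfy Definition 2(ii), and let $G$ be a finite-dimensional space of square-integrable variables. Then the entries of $\mathbf X[W]$ are almost surely linearly independent modulo $G$.*

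*(iii) Let $\mathbf A$ satisfy Definition 2(i), and let $b_i\in\mathbb H$ satisfy $\sum_i\|b_i-\mathbf a_i^\top\boldsymbol\beta\|^2=\infty$ for all $\boldsymbol\beta\in\mathbb H^{r_1}$. Then $(b_i[W])_i\notin\mathcal C(\mathbf A)+\ell_2$ almost surely.*

*Proof.* (i) Let $\boldsymbol\Lambda_p$ contain the loadings of the $p$th finite subpanel. The continuous functions $\mathbf c\mapsto\|\boldsymbol\Lambda_p\mathbf c\|$ increase to infinity at every point of the unit sphere. By compactness they do so uniformly. The common part therefore has rank at most $k$, and its $k$th singular value diverges. Weyl's inequality completes the proof.

(ii) Suppose that independence fails with positive probability. Apply Lemma 3(a) to $y_k=P_G^\perp X_k$ for $k\le r_1$, padded with zeros, taking $q=r_1-1$ and $K=0$. Then $e_k=0$, and the maps $P_V^\perp y_k$ are linearly dependent. Some nontrivial combination $\mathbf c^\top\mathbf X$ therefore has all its features in the finite-dimensional space $G+V$. This contradicts Definition 2(ii).

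(iii) Put
$$Q_p=\min_{\boldsymbol\gamma\in\mathbb R^{r_1}}\sum_{i\le p}(b_i[W]-\mathbf a_i^\top\boldsymbol\gamma)^2.$$
This is nondecreasing in $p$ and is the squared norm of a centred Gaussian vector. Its mean is $\min_{\boldsymbol\beta}\sum_{i\le p}\|b_i-\mathbf a_i^\top\boldsymbol\beta\|^2$.

If these means were bounded, the minimizers would be bounded for large $p$, because finitely many $\mathbf a_i$ span $\mathbb R^{r_1}$. By lower semicontinuity, a weak limit point of the minimizers would contradict the hypothesis. Thus $\mathbb E_WQ_p\to\infty$.

Let $\mu_l$ be the eigenvalues of the covariance matrix of the Gaussian vector. Then
$$\mathbb E_We^{-Q_p}=\prod_l(1+2\mu_l)^{-1/2}\le(1+2\mathbb E_WQ_p)^{-1/2}\to0.$$
By monotonicity, $Q_p\to\infty$ almost surely, which proves the claim. $\square$
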